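# The query cost of generalizing one failure when fault triggers overlap

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how many tests are needed to turn one failing input into a general, precise rule when the failure has several causes. Suppose that each field takes $q$ values and that the failing inputs form a union of at most $m$ unknown product sets, with $m$ known. We give a method that returns a product set of precision $1-\epsilon$ that is at least as large as every perfectly precise product set containing the given input. It uses $q^{\ln m}$ queries, up to polynomial factors, and depends only logarithmically on the number of irrelevant fields. The query cost is therefore polynomial for every fixed $q$. For large $m$, we show that $q^{\ln m-4\ln\ln m}$ queries are necessary, and we obtain a similarly sharp trade-off for less general rules. The returned set need not contain the given input, and we prove that requiring this makes the cost more than quasipolynomial. The general method uses exponential computation. For binary fields, we achieve polynomially many queries in quasipolynomial time.**

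## I. Introduction

Robustness testing often ends with a single failing input that has thousands of fields. Vernaza, Guttendorf, Wagner and Koopman [1] proposed generalizing such a *seed* to a Cartesian product set, which a developer can read as a list of conditions on individual fields. They judged a rule by its *precision*, the fraction of its inputs that fail, and by its *generalization factor*, the fraction of all inputs that it contains. Their algorithm, HPSL, is exact when the failing inputs form one product set.

This guarantee does not survive a second cause of failure. Suppose that a system fails when the first half of its fields are all zero, and also when the second half are. Starting from the all-zero seed, HPSL declares every field irrelevant, and its rule has exponentially small precision. Dependent fields cause similar trouble, as [1] points out. For instance, the condition that two fields differ is a union of $q$ product sets.

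The underlying difficulty is *masking*. Narrow triggers can cover every input near the seed, so that small mutations reveal nothing about a much broader trigger. Large mutations almost never stay inside that trigger. The key idea of this paper is to consider a particular random path through the broad trigger, on which a field with $r$ allowed values mutates at rate $\ln r$. While a narrower trigger hides this path, we show that it can also be used to imitate the path. The mask thus supplies the queries needed to get past it.

This work makes three contributions.

First, we find the query cost of generalization for arbitrary unions of $m$ product sets. Let $\mathrm{OPT}$ be the generalization factor of the best perfectly precise product set containing the seed. Matching $\mathrm{OPT}$ at precision $1-\epsilon$ costs $q^{(1+o(1))\ln m}$ queries, up to polynomial factors. For fixed $c>1$, reaching $\mathrm{OPT}^c/2$ divides the exponent by $c$ (Theorems 1 and 2).

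Second, for binary fields we give a branching algorithm with polynomially many queries and quasipolynomial running time (Theorem 3). The closest earlier result [2] uses quasipolynomially many queries and does not compare the size of its output with the seed's trigger.

Third, we show that two natural strengthenings are impossible with quasipolynomially many queries, even for binary fields. One requires the rule to contain the seed. The other allows each trigger to be a product over its own pairing of the fields (Theorem 4).

## II. Method

An input has $N$ fields with values in a set $\mathcal X$ of size $q\ge2$. A deterministic oracle reports membership in the set $\tau\subset\mathcal X^N$ of failing, or *positive*, inputs. A *product set* is a set $R=\prod_f R_f$ with nonempty components. We assume that $\tau$ is a union of at most $m$ product sets, called *triggers*. These may overlap arbitrarily and need not contain the seed. The algorithm receives $m$ and a seed $s\in\tau$.

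Write $\mu(R)=|R|/q^N$. The precision of $R$ is $|R\cap\tau|/|R|$. Define
$$\mathrm{OPT}=\max\{\mu(R): R\text{ is a product set},\ s\in R\subset\tau\}.$$
The maximum includes product sets that straddle several triggers.

Fix $c\ge1$ and $\epsilon,\delta\in(0,1/2]$. Let $\phi(u)=u$ if $c=1$, and $\phi(u)=u^c/2$ otherwise. A *$(c,\epsilon)$-generalization* is a product set with precision at least $1-\epsilon$ and measure at least $\phi(\mathrm{OPT})$. The main case is $c=1$.

### A. Generalizing by consensus

Let $M=m+1$. A *hypothesis* is a tuple $h=(E_0,\dots,E_m)$ of product sets, called its *members*, with $s\in E_0$. It asserts that the positive inputs are $\tau_h=\bigcup_jE_j$. The member $E_0$ stands for the best rule containing the seed. There are at most $2^H$ hypotheses, where $H=MNq$.

Algorithm 1 maintains a set $V$ of hypotheses. The *vote* $v(x)$ is the fraction of $h\in V$ with $x\in\tau_h$. The parameters are
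$$A=(32M)^{\max\{(\ln q)/c,\ c-1\}},\qquad B=(128MN/\epsilon)^{c-1},$$
$$\beta=\frac1{8A+64B/\epsilon},\qquad \eta=\frac{\beta}{4(c+1)H},\qquad n_0=\Big\lceil\frac2\epsilon\ln\frac{H+1}\delta\Big\rceil .$$

```
Function Generalize(s) =
    V := all hypotheses;  best := {s}
    while V is nonempty do
        if some x has η < v(x) < 1−η then
            query x and delete the hypotheses that disagree
        else
            C := {x : v(x) ≥ 1−η}
            R := a largest product set with |R \ C| ≤ ε|R|/2
            query n₀ independent uniform points of R ∩ C
            if some answer is negative then
                delete the hypotheses that disagree
            else
                best := the larger of best and R
                delete the hypotheses with φ(μ(E₀)) ≤ μ(R)
    return best
```
Algorithm 1: Generalization by consensus

The algorithm does not identify $\tau$, parts of which may be impossible to find. The analysis shows that, once no informative query remains, the *consensus set* $C$ nearly contains a large enough rule.

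### B. A branching method for binary fields

When $q=2$, product sets are subcubes. Algorithm 2 looks for a subcube of dimension $d$ containing a positive input $z$. It runs a branching process whose expected population inside such a subcube stays constant. If the total population becomes very large, most of it probably lies in larger triggers, and the search restarts there.

Set $\gamma=\epsilon/4$, $\delta'=\delta/(3N^2)$, $K=(N+1)/\gamma$, and
$$n=\big\lceil (K/\gamma)^2(N+1+\ln(1/\delta'))\big\rceil,\qquad P=\big\lceil nmN(N+1)/(\gamma\delta')\big\rceil .$$
Let $J$ be the largest $j\le d$ with $\binom dj\ge\gamma2^d/N$. Note that $J\ge\lceil d/2\rceil$.

```
Function Grow(z, d) =
    level 0 := n particles at z, each the root of a tree
    for j = 0, ..., J−1 do
        for each particle x on level j and field f with x_f = z_f do
            with probability 1/(d−j), query x with f flipped;
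            if positive, add it to level j+1 as a child of x
        if level j+1 has more than P particles then
            z' := a uniformly random particle on level j+1
            return Grow(z', d+1), or {s} if d = N
    return a candidate with score ≥ 1−3γ, or {s} if none exists
```
Algorithm 2: Generalization by branching

A *candidate* is a $d$-dimensional subcube that is the smallest subcube containing $z$ and some set of at most $1+\log_2N$ particles. For one tree, let $a_j(R)$ count its level-$j$ particles in $R$, and put
$$Z_R=\sum_{j\le J}\binom dj2^{-d}a_j(R).$$
The *score* of $R$ is the average of $\min\{Z_R,K\}$ over the $n$ trees. Scoring requires no further queries. We call `Grow`$(s,d)$ for $d=1,\dots,N$ and keep the largest result.

## III. Discussion

*1) What the rule describes:* The output describes inputs that cause the failure reported by the oracle. For $c=1$, it is at least as general as any perfectly precise product set containing the seed. It may, however, describe a different cause of that failure. Theorem 4(a) shows why this freedom is needed.

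*2) Dependent fields:* Any relation between two fields is a union of at most $q$ product sets, and a decision tree with $m$ positive leaves is a union of $m$ product sets. Our results apply to both. By Theorem 4(b), they do not extend to triggers that each couple an unrestricted number of pairs.

*3) Computation:* As in [1], the resource being minimized is the number of executions of the system under test. Polynomial total time is unlikely for $c=1$ and growing $q$. The edge set of a $q\times q$ bipartite graph is a union of at most $q$ product sets with $N=2$. Taking $\epsilon<q^{-2}$ and trying each edge as the seed would solve the NP-hard maximum edge biclique problem [3]. Our results are theoretical, and we have not optimized their polynomial factors.

## IV. Analysis

### A. A smaller trigger can imitate what it masks

Put $Q=q^{1/c}$ and $b=(Q-1)/(q-1)$. Define
$$w(i)=1+b(i-1),\qquad W(R)=\prod_f w(|R_f|).$$
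For $c=1$, this is simply $W(R)=|R|$. In general, for $1\le i\le q$,
$$w(i)/i\text{ is nonincreasing},\qquad w(i)^c\le i,\qquad bc\le1. \tag{1}$$
The first fact holds because $b\le1$. The second follows from convexity, since equality holds at $i=1$ and $i=q$. The third is Bernoulli's inequality. The first also gives $w(i)/Q\ge i/q$, so
$$W(R)^c\ge q^N\mu(R)^c. \tag{2}$$

Fix an input $z$. For a product set $E$ and $t\in[0,c]$, define a product distribution $\nu_E^t$ on $E$. If $z_f\notin E_f$, field $f$ is uniform on $E_f$. Otherwise it equals $z_f$ with probability $w(|E_f|)^{-t}$, and the remaining probability is shared equally among the other values of $E_f$.

For a product set $R\ni z$, the *mutation path* $x(t)$, $0\le t\le c$, starts at $z$. Each field has an independent exponential clock of rate $\ln w(|R_f|)$. When the clock rings, the field takes a uniform value in $R_f\setminus\{z_f\}$ and keeps it. Thus $x(t)$ has law $\nu_R^t$. The rate of any particular jump is at most $1$, because $\ln w(i)\le i-1$.

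*Lemma 1:* Let $z\in R$, $W(E)\le W(R)$ and $\Lambda>1$. Each of the following events has probability at most $1/\Lambda$.

(a) For some $t\in[1,c]$, we have $x(t)\in E$ and $\nu_R^t(x(t))>\Lambda^{c-1}\nu_E^t(x(t))$.

(b) For some $t\in(0,1]$, we have $x(t)\in E$ and $\nu_R^t(x(t))>\Lambda^{\ln Q}\nu_E^t(x(t))$.

*Proof:* Write $r_f=w(|R_f|)$ and $e_f=w(|E_f|)$. Call $f$ *narrow* if $e_f<r_f$, and *wide* if $e_f>r_f>1$. Fields with $r_f=1$ never mutate. Since $W(E)\le W(R)$,
$$\Delta:=\sum_{f\text{ narrow}}\ln\frac{r_f}{e_f}\ \ge\ \sum_{f\text{ wide}}\ln\frac{e_f}{r_f}. \tag{3}$$

We first compare the two distributions. For $t>0$ and $r\ge1$, let
$$g_t(r)=t\int_0^1(1+u(r-1))^{t-1}\,du,$$
so that $(r-1)g_t(r)=r^t-1$. Comparing integrands shows that
$$g_t(r)/g_t(e)\text{ lies between }1\text{ and }(r/e)^{t-1}. \tag{4}$$
For $x\in E$ we have
$$\nu_E^t(x)\ \ge\ W(E)^{-t}\prod_{f:\,x_f\ne z_f}b\,g_t(e_f). \tag{5}$$
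Indeed, fields with $z_f\in E_f$ contribute equally to both sides. A field with $z_f\notin E_f$ contributes $1/|E_f|$ to the left side. To the right side it contributes $bt$ if $|E_f|=1$, and $(1-e_f^{-t})/(|E_f|-1)$ otherwise. Both are at most $1/|E_f|$ by (1).

For $R$, (5) is an equality. Hence, for $x\in R\cap E$,
$$\frac{\nu_R^t(x)}{\nu_E^t(x)}\le\prod_{f:\,x_f\ne z_f}\frac{g_t(r_f)}{g_t(e_f)}. \tag{6}$$

Next we bound how long $E$ can cover the path. For $t\in(0,1]$, let $S_t$ be the event that every narrow field $f$ has $x_f(t')\in E_f$ for some $t'\in[t,c]$. This event is necessary for the path to visit $E$ at or after time $t$. Consider one narrow field.

- If $z_f\in E_f$, the condition is equivalent to $x_f(t)\in E_f$. Its probability is at most $r_f^{-t}(1+(e_f-1)g_t(r_f))$. By (4), this is at most $r_f^{-t}(1+(e_f-1)g_t(e_f))=(e_f/r_f)^t$.
- If $z_f\notin E_f$, the condition is equivalent to $x_f(c)\in E_f$. By (1), each value other than $z_f$ has probability at most $1/|R_f|$ at time $c$. The condition therefore has probability at most $|E_f|/|R_f|\le e_f/r_f\le(e_f/r_f)^t$.

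Independence of the fields gives
$$\Pr[S_t]\le\exp(-t\Delta). \tag{7}$$

For (a), (4) and (6) bound the ratio by $\exp((c-1)\Delta)$. If $\exp(\Delta)\le\Lambda$, the event is impossible. Otherwise it implies $S_1$, which has probability at most $1/\Lambda$.

For (b), define
$$Y(t)=\prod_{\substack{f\text{ wide}\\ x_f(t)\ne z_f}}\frac{\ln e_f}{\ln r_f}.$$
For a wide field,
$$\ln\frac{\ln e_f}{\ln r_f}\ \ge\ 1-\frac{\ln r_f}{\ln e_f}\ \ge\ \frac{\ln(e_f/r_f)}{\ln Q}.$$
When $t\le1$, (4) shows that a wide field contributes at most $e_f/r_f$ to (6), and any other mutated field contributes at most $1$. So the ratio at $x(t)\in E$ is at most $Y(t)^{\ln Q}$.

An unmutated wide field multiplies $Y$ by $\ln e_f/\ln r_f$ at rate $\ln r_f$. It therefore contributes $Y\ln(e_f/r_f)$ to the drift of $Y$. By (3), $Y(t)\exp(-t\Delta)$ is a bounded nonnegative supermartingale starting at $1$.

Let $\zeta$ be the first time that $Y>\Lambda$. The event in (b) requires both $\zeta\le1$ and $S_\zeta$. Now $\zeta$ depends only on wide fields, while the events $S_t$ depend only on narrow fields. By (7) and optional stopping, the probability is at most
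$$\mathbb E\big[\exp(-\zeta\Delta);\,\zeta\le1\big]\le\Lambda^{-1}\,\mathbb E\big[Y(\zeta)\exp(-\zeta\Delta);\,\zeta\le1\big]\le1/\Lambda.\qquad\blacksquare$$

### B. The upper bound

We now show that the consensus set contains a good rule.

*Lemma 2:* Suppose that $V$ is nonempty and no input has $\eta<v(x)<1-\eta$. Then there is a product set $R'$ with $|R'\setminus C|\le\epsilon|R'|/2$ such that at least $3/4$ of the hypotheses in $V$ satisfy $\phi(\mu(E_0))\le\mu(R')$.

*Proof:* Throughout, $h$ denotes a uniform element of $V$.

*Choosing a target.* Among the finitely many values of $W$, let $\rho$ be the largest for which some input $z$ satisfies
$$\Pr_h[z\text{ lies in a member }E\text{ of }h\text{ with }W(E)\ge\rho]\ge1/4. \tag{8}$$
Such a value exists, since $\rho=1$ and $z=s$ qualify. Use a maximizing $z$ to define the distributions $\nu^t_E$. Since $v(z)\ge1/4>\eta$, we have $z\in C$.

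Call $E$ *light* if $W(E)\le\rho$. By maximality, any fixed input lies in a non-light member with probability less than $1/4$. This has two consequences:

(i) $E_0$ is light with probability at least $3/4$, because it contains $s$.

(ii) Each $x\in C$ lies in a light member with probability at least $3/4-\eta\ge1/2$.

Write $x\sim y$ when $x$ and $y$ differ in exactly one field. Define
$$d_h^t(x)=\sum_{\text{light members }E\text{ of }h}\nu_E^t(x),\qquad D(y)=\sum_{x\sim y}\mathbb E_h\Big[d_h^c(x)+\int_0^c d_h^t(x)\,dt\Big].$$
The measure $D$ has total mass at most $(c+1)H$. Inputs outside $C$ have vote at most $\eta$, so $\mathbb E_hD(\tau_h\setminus C)\le\beta/4$. Some hypothesis counted in (8) therefore has $D(\tau_h\setminus C)\le\beta$. It supplies a product set $R$ with
$$z\in R,\qquad W(R)\ge\rho,\qquad D(R\setminus C)\le\beta.$$
Fix this $R$, and put $\nu=\nu_R^c$ and $u=\nu(R\setminus C)$. Lemma 1 applies to $R$ and every light set.

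*Showing that $u\le1/2$.* Run the mutation path in $R$, and draw a fresh independent $h$. With probability at least $u$, the path leaves $C$. Given such a path, (ii) shows that the state just before its first exit lies in a light member with probability at least $1/2$.

Apply both parts of Lemma 1, with $\Lambda=32M$, to each light member. Except with probability $1/16$, we have $\nu_R^t(x(t))\le A\,d_h^t(x(t))$ whenever $t>0$ and $x(t)$ lies in a light member. By continuity in $t$, this inequality also holds at a jump time for the state being left.

So with probability at least $u/2-1/16$, the path jumps from some $x$ to some $y\in R\setminus C$ at a time $t$ when $\nu_R^t(x)\le A\,d_h^t(x)$. Since each jump has rate at most $1$, the expected number of these jumps is at most
$$\sum_{y\in R\setminus C}\ \sum_{x\sim y}\mathbb E_h\int_0^cA\,d_h^t(x)\,dt\le A\beta\le1/8.$$
Hence $u\le3/8$.

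*Showing that $u\le\epsilon/8$.* Draw $x^0$ and $x^N$ independently from $\nu$. Let $x^j$ take its first $j$ fields from $x^N$ and the others from $x^0$. Every $x^j$ has law $\nu$. With probability $u(1-u)\ge u/2$, we have $x^0\in C$ and $x^N\notin C$.

Draw $h$ independently and use (ii) at the first exit, as before. Apply Lemma 1(a) at $t=c$, with $\Lambda=128MN/\epsilon$, to each of $x^0,\dots,x^{N-1}$ and each light member. With probability at least $u/4-\epsilon/128$, the sequence steps from some $x$ to a neighbor $y\in R\setminus C$ with $\nu(x)\le B\,d_h^c(x)$.

A given ordered pair of neighbors $(x,y)$ can occur at only one step, and does so with probability at most $\nu(x)$. Therefore
$$u/4-\epsilon/128\le B\,D(R\setminus C)\le\epsilon/64,$$
which gives $u\le\epsilon/8$.

*Extracting the rule.* If $c=1$, then $\nu$ is uniform on $R$ and $|R|\ge\rho$. Take $R'=R$ and use (i).

If $c>1$, (1) shows that each marginal of $\nu$ is a mixture of the uniform distribution on $R_f$ and the point mass at $z_f$. Thus $\nu$ is the law of a uniform point of a random product set $R'$ with $z\in R'\subset R$. We have
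$$\mathbb E\,\frac{|R'\setminus C|}{|R'|}=u\le\frac\epsilon8,\qquad \mathbb E\,\frac1{|R'|}=\nu(z)\le\rho^{-c}.$$
By Markov's inequality, some outcome has both $|R'\setminus C|\le\epsilon|R'|/2$ and $|R'|\ge\rho^c/2$. By (2), $\mu(R')\ge\mu(E_0)^c/2$ whenever $E_0$ is light. Now use (i). ■

*Theorem 1:* Fix $c\ge1$. Suppose that $\tau$ is a union of at most $m$ product sets and that membership in $\tau$ depends on $k$ fields, where $k$ need not be known. A $(c,\epsilon)$-generalization can be found with probability at least $1-\delta$ using at most
$$q^{(\ln m)/c}\cdot\mathrm{poly}\big(m,k,q,1/\epsilon,\ln(1/\delta)\big)+k\lceil\log_2N\rceil$$
queries. The polynomial depends only on $c$.

*Proof:* We first analyze Algorithm 1. A query in its first branch removes at least an $\eta$ fraction of $V$ and leaves $V$ nonempty. There are thus at most $H/\eta$ such queries. An execution of the second branch removes at least $3/4$ of $V$. After a negative answer this follows from the definition of $C$, and otherwise it follows from Lemma 2. The total number of queries is therefore at most $H/\eta+(H+1)n_0$. Since
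$$(32M)^{(\ln q)/c}\le q^{5+(\ln m)/c},$$
this has the claimed form with $N$ in place of $k$.

Consider the hypothesis in which $E_0$ attains $\mathrm{OPT}$ and $E_1,\dots,E_m$ list the triggers, with repetitions if necessary. It never disagrees with the oracle. It can only be deleted once $\mu(\texttt{best})\ge\phi(\mathrm{OPT})$, so the output is always large enough.

If a tested set $R$ has precision below $1-\epsilon$, more than $\epsilon|R|/2$ points of $R\cap C$ are negative. It passes with probability at most $(1-\epsilon/2)^{n_0}\le\delta/(H+1)$. A union bound gives the precision guarantee.

To replace $N$ by $k$, we use a standard device [4]. Maintain a set $\mathcal F$ of fields known to be relevant, initially empty. In round $j$, fix the other fields to their seed values. The restricted failing set is still a union of at most $m$ product sets. Its optimum is at least $\mathrm{OPT}$, as we see by projecting an optimal set onto $\mathcal F$. Run Algorithm 1 on it with parameters $\epsilon/2$ and $\delta/(4j^2)$; the case $\mathcal F=\emptyset$ is trivial. Extend the output to $\hat R$ by leaving the other fields unconstrained.

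Draw $\lceil(2/\epsilon)\ln(4j^2/\delta)\rceil$ uniform points of $\hat R$. Query each point both as drawn and with its fields outside $\mathcal F$ reset to the seed. If a pair of answers differs, binary search between the two inputs finds a new relevant field in $\lceil\log_2N\rceil$ queries, and the next round begins. Otherwise return $\hat R$.

There are at most $k+1$ rounds. If the restricted rule has precision at least $1-\epsilon/2$ but $\hat R$ has precision below $1-\epsilon$, each pair differs with probability at least $\epsilon/2$. The total error probability is thus at most $\sum_j2\delta/(4j^2)<\delta$. ■

### C. The lower bound

All of our lower bounds hide a random trigger behind a fixed mask.

*Lemma 3:* Let $U\ni s$ be fixed, and let $R$ be a random set with $\Pr[x\in R]\le\alpha$ for each $x\notin U$. Suppose that an algorithm makes at most $T$ queries to $\tau=U\cup R$. Suppose also that, with probability at least $1/2$, its output $\hat R$ has precision at least $1/2$ and $|\hat R\cap U|\le|\hat R|/4$. Then $T+1\ge1/(8\alpha)$.

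*Proof:* Append one query at a uniform point of $\hat R$. It lies in $R\setminus U$ with probability at least $1/8$. Now fix the algorithm's coins. Up to and including the first query in $R\setminus U$, its queries are those it would make if all answers were given according to $U$. That sequence is independent of $R$. Its first $T+1$ entries meet $R\setminus U$ with probability at most $(T+1)\alpha$. ■

*Theorem 2:* Fix $c\ge1$, and let $m$ be sufficiently large in terms of $c$. For every $q\ge2$ and $N=\lceil\ln m\rceil^4$, finding a $(c,1/2)$-generalization with probability $2/3$ requires at least
$$q^{(\ln m-4\ln\ln m)/c}$$
queries in the worst case. This holds even if the output may be an arbitrary set.

*Proof:* Let the seed be all zero. Put $L=\lceil\ln m\rceil$ and $\ell=\lfloor(L-2)(\ln m-3\ln L)\rfloor\le L^2$. A random set of $L^3$ fields misses a given set of $\ell$ fields with probability at least
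$$\Big(1-\frac{L^3}{L^4-L^2}\Big)^{\ell}\ge\Big(1-\frac1{L-1}\Big)^\ell\ge\exp\Big(-\frac{\ell}{L-2}\Big)\ge\frac{L^3}m.$$
For large $m$, we have $N^\ell\exp(-L^3/2)<1$. By a union bound, there are sets $F_1,\dots,F_{m-1}$ of $L^3$ fields such that every set of $\ell$ fields misses one of them.

Let $U$ consist of the inputs that vanish on some $F_j$. Then $U$ is a union of $m-1$ product sets, and $\mu(U)\le mq^{-L^3}$. Every input outside $U$ has at least $\ell+1$ nonzero fields.

Put $\theta=(48m)^{1/N}q^{-1/(cL)}$, which is at most $1$ for large $m$. Let each $R_f$ contain zero, and let it contain each other value independently with probability $\theta$. Then
$$\mathbb E\frac1{|R_f|}=\frac{1-(1-\theta)^q}{q\theta}\le\frac1{q\theta}.$$
Markov's inequality gives $\mu(R)\ge\theta^N/6=8mq^{-L^3/c}$ with probability at least $5/6$. In that event, $\tau=U\cup R$ has
$$\phi(\mathrm{OPT})\ge\mu(R)^c/2\ge4\mu(U).$$
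An algorithm with success probability $2/3$ therefore meets the assumptions of Lemma 3, with
$$\alpha=\theta^{\ell+1}\le2q^{-(\ln m-3\ln L-2)/c}.$$
For large $m$, the extra $\ln\ln m$ in the claimed exponent absorbs the constants, uniformly in $q\ge2$. ■

In particular, for this $N$ and constant $\epsilon$, the logarithm of the optimal query count is $(1+o(1))(\ln m)(\ln q)/c$ as both $m$ and $q$ grow.

### D. Binary fields

*Theorem 3:* Suppose that $q=2$ and $\tau$ is a union of at most $m$ subcubes. With probability at least $1-\delta$, the method of Section II-B returns a $(1,\epsilon)$-generalization. It uses $\mathrm{poly}(m,N,1/\epsilon,1/\delta)$ queries and time $(mN/(\epsilon\delta))^{O(\log 2N)}$.

*Proof:* There are at most $N^2$ invocations of `Grow`. Each makes at most $N^2P$ queries and scores $(NP)^{O(\log2N)}$ candidates. This proves the resource bounds.

Fix an invocation, and imagine completing all $n$ trees even if the population exceeds $P$. An input at distance $j\le J$ from $z$ can be reached along $j!$ paths. Its expected multiplicity in one tree is therefore at most
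$$\frac{j!}{d(d-1)\cdots(d-j+1)}=\binom dj^{-1}, \tag{9}$$
and it is zero if the input is negative. We identify three bad events, each of probability at most $\delta'$.

*Restarting in a small trigger.* A subcube of dimension at most $d$ has at most $\max_{i\le j}\binom di$ points at distance $j$ from $z$. For $j\le J$, this is at most $(N/\gamma)\binom dj$. By (9), the expected number of particles in triggers of dimension at most $d$ is at most $nmN(N+1)/\gamma\le\delta'P$. A restart chooses among more than $P$ particles. So the probability that a restart occurs and chooses such a particle is at most $\delta'$.

*An inaccurate score.* By Hoeffding's inequality, except with probability $\delta'$, all of the at most $2^N$ subcubes containing $z$ have scores within $\gamma$ of their means. For a $d$-dimensional $R\ni z$, (9) shows that $\mathbb EZ_R$ is at most its precision. Every accepted candidate then has precision at least $1-4\gamma=1-\epsilon$.

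Suppose also that $R\subset\tau$. Particles in $R$ have all their ancestors in $R$, and a level-$j$ particle in $R$ has $\mathrm{Bin}(d-j,1/(d-j))$ children there. Thus $\mathbb Ea_j(R)=1$ and $\mathbb Ea_j(R)^2\le j+1$. The levels above $J$ have total binomial weight at most $\gamma$, so $\mathbb EZ_R\ge1-\gamma$. Convexity gives $\mathbb EZ_R^2\le N+1$. Truncation at $K$ therefore lowers the mean by at most $(N+1)/K=\gamma$, and an accurate score for $R$ is at least $1-3\gamma$.

*A missing candidate.* Fix one such $R\subset\tau$, if there is one. By the second-moment inequality, a tree has a particle in $R$ on level $\lceil d/2\rceil$ with probability at least $1/(N+1)$. By symmetry, a random such particle flips a uniform $\lceil d/2\rceil$-subset of the free fields of $R$. It therefore flips at least half of any given set $G$ of free fields with probability at least $1/2$.

Except with probability $2^N\exp(-n/(2N+2))\le\delta'$, every $G$ has such a particle. Repeatedly halving the set of fields not yet flipped gives at most $1+\log_2N$ particles that span $R$ together with $z$. Hence $R$ is a candidate.

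With probability at least $1-3N^2\delta'=1-\delta$, no bad event occurs in any invocation. All outputs then have the required precision. Let $d^*$ be the dimension of a set attaining $\mathrm{OPT}$; the case $d^*=0$ is trivial. In the chain of calls starting from `Grow`$(s,d^*)$, the input $z$ always lies in a $d$-dimensional subcube of $\tau$, because every restart lands in a trigger of dimension greater than $d$. In particular, no restart occurs at $d=N$. The last call in the chain accepts a candidate of dimension at least $d^*$. ■

### E. Two limits

*Theorem 4:* Let $q=2$, and consider algorithms that succeed with probability $2/3$. For large $m$, the following hold with $N\le m$.

(a) Finding a $(1,1/2)$-generalization that contains the seed requires $\exp(2^{\Omega(\sqrt{\log m})})$ queries.

(b) If each of the $m$ triggers may instead be a product over its own partition of the fields into pairs, finding a $(1,1/2)$-generalization requires $\exp(\Omega(\sqrt m))$ queries.

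*Proof:* Identify an input with its set of ones, and let the seed be empty.

(a) Take a large prime $p$ and order the $N=p^2$ fields, indexed by $\mathbb F_p^2$. Let $\ell=\lceil\log_2(8p)\rceil$. The *address* of an input with at least $\ell$ ones is the set of its first $\ell$ ones. There are at most $p^{2\ell}$ addresses. Assign to each a distinct polynomial of degree at most $2\ell$ with constant term zero. The $p$ vertical translates of its graph partition the fields into the *blocks* of that address. Blocks of different addresses share at most $2\ell$ fields, as in [5].

Let $U$ contain every input with fewer than $\ell$ ones, and every input that misses some block of its own address. Having a given address is a subcube condition, so $U$ is a union of at most $(p+1)p^{2\ell}$ subcubes. Inputs outside $U$ have at least $p$ ones.

Let $R$ fix a random set of $\kappa=\lfloor p^2/(20\ell)\rfloor$ fields to zero. For $x\notin U$,
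$$\Pr[x\in R]\le(1-1/p)^\kappa=\exp(-\Omega(p/\log p)).$$

A correct output $\hat R$ fixes a set $Z$ of at most $\kappa$ fields to zero and leaves the others free. Call an address *cheap* if one of its blocks has at least $p/2$ fields in $Z$. If $i=\lfloor p/(4\ell)\rfloor$ addresses were cheap, inclusion–exclusion would give
$$|Z|\ge ip/2-2\ell\binom i2\ge ip/4>\kappa.$$
So fewer than $p$ addresses are cheap. A uniform point of $\hat R$ has a cheap address with probability at most $p2^{-\ell}\le1/8$.

Reveal the first $\lfloor p/4\rfloor$ free fields of this point. With probability $1-o(1)$, they contain $\ell$ ones and determine the address. If it is not cheap, each of its blocks still has at least $p/4$ unrevealed free fields. The point then misses some block with probability at most $p2^{-p/4}$. Thus $|\hat R\cap U|\le|\hat R|/4$ for large $p$.

Lemma 3 gives a lower bound of $\exp(\Omega(p/\log p))$. The number of triggers is $2^{O(\log^2p)}$, so Bertrand's postulate lets us take $p=2^{\Theta(\sqrt{\log m})}$.

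(b) Let $N=10\lfloor m/10\rfloor$. Partition the pairs of fields into $N-1$ perfect matchings. For each matching, take the trigger stating that no matched pair equals $(1,1)$. The union $U$ of these triggers has $\mu(U)\le N(3/4)^{N/2}$. An input outside $U$ contains a pair from every matching, so it has at least $\sqrt N$ ones.

Let $R$ fix $N/10$ random fields to zero. For large $N$, we have $\mathrm{OPT}\ge2^{-N/10}\ge4\mu(U)$. Apply Lemma 3 with $\alpha=\exp(-\sqrt N/10)$. ■

## V. Related work

Our starting point is the algorithm of Vernaza et al. [1] for one product set. Caulfield and Seshia [6] learn products of more general concepts from one positive example and membership queries. Delta debugging [7] finds a locally minimal failing input. Niu et al. [8] study failure-causing value combinations when several faults are present; their notion of masking concerns one failure preventing the observation of another.

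The closest theoretical result is due to Alman, Nadimpalli, Patel and Servedio [2]. From a satisfying assignment of an $m$-term DNF formula, they use random walks to build a list containing some term, with $(Nm)^{O(\log Nm)}$ time and queries. Our goal differs, since we return one precise rule that need not be a term of the formula. For that goal we obtain polynomially many queries, a size guarantee relative to the seed, and the sharp exponent for larger alphabets. Exact learning of the entire union has been studied with the help of equivalence queries, giving time $\mathrm{poly}(N)2^{\tilde O(\sqrt m)}$ for DNF [9] and polynomial time for integer boxes in fixed dimension [10]. A system under test does not answer such queries.

Precise rules that contain a given input are known as *anchors* in work on explaining classifiers [11]. Theorem 4(a) is a query lower bound for finding an anchor as short as the shortest exact one.

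Several ingredients are borrowed. Algorithm 1 follows the halving method [12], and hiding a random term behind known terms goes back to Angluin [13]. The comparison of survival rates in Lemma 1 is in the spirit of random contraction for hedge cuts [14]. Algorithm 2 draws on tree-size estimation [15] and "go with the winners" [16]. Forming candidates from logarithmically many samples comes from [17] and is also used in [2]. To our knowledge, Lemmas 1 and 2 and the resulting bounds are new.

## VI. Conclusions

When the failing inputs form a union of $m$ product sets, one seed suffices to find a precise rule as general as the best exact rule containing that seed. Up to polynomial factors, the cost is $q^{(1+o(1))\ln m}$ queries. For any fixed dictionary of test values, overlapping faults therefore add only polynomial testing overhead, provided the rule may move away from the seed.

The main remaining question is computational. We have obtained polynomially many queries together with quasipolynomial time only for binary fields. It would be useful to extend this to every fixed $q$, and to evaluate the branching method on real systems.
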